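# Tie-Breaking and the Cost of Verifying Priority Claims

Claude

*Autonomous unpublished manuscript*

## Abstract

School districts break priority ties either with one lottery shared by all schools or with an independent lottery at each school. We show that this choice changes the worst-case number of eligibility claims that must be verified. Suppose that $n$ students each list at most $L$ schools, and that their reports and the set of false claims are fixed before the lottery is drawn. With independent lotteries and $K$ positive tiers, selective-verification deferred acceptance with reported-priority audits checks at most $Kn(1+\ln L)$ valid claims in expectation, in every market. With a common lottery, no procedure has a comparable guarantee. We construct markets with one positive tier in which every procedure that finds a stable matching with probability at least $2/3$ needs $\Omega(nL^{1/9})$ expected checks for some set of at most $n^{1/3}$ false claims. Both bounds extend to a family of lotteries between the two designs.

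## 1. Introduction

A school's ranking of its applicants usually has two ingredients. Claims about residence, siblings or income place applicants in tiers, and a lottery orders the applicants within a tier. Claims can be false, and checking them takes the time of both officials and families. The lottery is public and needs no checking, so it may seem unrelated to this cost. We ask whether it is: does the way a district breaks ties affect how many claims it has to verify?

We use the model of Bansal, Ertemel, Kumar and Pham (2026). A check reveals whether one student's claim at one school is valid, and a false claim earns no priority. Their procedure, selective-verification deferred acceptance (SVDA), checks a claim only when it can affect a school's current choice. They hold the tie-breaking orders fixed, and their simulations use a common lottery. We vary the lottery and count checks over the whole run. Throughout, the lottery is drawn after the reports and their validity have been fixed.

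Our first result is a guarantee for independent lotteries. Let there be $n$ students, $K$ positive tiers, and lists of length at most $L$. If schools audit in reported-priority order, SVDA checks at most $Kn(1+\ln L)$ valid claims in expectation. This holds for all preferences, capacities and sets of false claims. Every other check exposes a false claim. Under a common lottery, the same procedure can make on the order of $nL$ checks even when everyone is truthful.

That contrast could be a defect of SVDA, which reproduces every intermediate step of deferred acceptance. Our main result shows that a gap remains for every procedure. Under a common lottery, there are markets with $K=1$ in which finding any stable matching requires $\Omega(nL^{\gamma})$ expected checks, where
$$\gamma=\log_2(13/12)>1/9 .$$
The bound is for the worst set of at most $n^{1/3}$ false claims, so almost all of these checks concern valid claims. The procedure may see the lottery, check claims in any order, randomize, and fail with probability $1/3$. The worst-case number of valid claims checked per student is therefore at most logarithmic in $L$ under one design and at least a power of $L$ under the other.

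We prove both results for lotteries that sort students into $R$ common blocks and break the remaining ties separately at each school. The upper bound becomes $KRn(1+\ln L)$. For $R$ a power of two, the lower bound becomes $\Omega(n\min\{R,L\}^{\gamma})$ once $\min\{R,L\}\ge16$.

Section 2 sets out the model and gives an example. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 discusses the limits of the results and concludes.

### 1.1 Institutional motivation

Both designs are in use. New York City gives each student one lottery number, whereas Chile draws separately at each school (Mukhopadhyay et al., 2026). The choice has been studied with data from New York and Amsterdam (Abdulkadiroğlu, Pathak and Roth, 2009; de Haan et al., 2023). Those comparisons concern the assignments that students receive. Verification adds an administrative consideration, since a family may be asked to document a valid claim for a seat that it later loses.

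### 1.2 Related literature

The closest work is Bansal et al. (2026). They prove that SVDA recovers the fully verified outcome, and they bound the checks at a single school decision when the outstanding claims are valid. They do not bound the global minimum number of checks or compare lotteries. They also observe that adding false claims where one has no eligibility is weakly dominant, which is a reason to seek guarantees that allow false claims. Theoretical comparisons of single and multiple tie-breaking, such as Ashlagi, Nikzad and Romm (2019) and Ashlagi and Nikzad (2020), take the tiers as known.

Ng and Hirschberg (1990) and Gonczarowski et al. (2019) prove quadratic lower bounds for stable matching when both sides' preferences are hidden. In that setting, even certifying stability is expensive. Bampis et al. (2024) and Gonczarowski and Thomas (2024) study queries and certificates when one side is known. In our lower bound, the lists and the lottery are public, the lottery is uniformly random, and a linear number of checks suffices to certify a stable matching.

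The proofs use three existing ideas. The upper bound counts records in a random order, as Knuth, Motwani and Pittel (1990) and Gimbert, Mathieu and Mauras (2019) do to bound numbers of stable partners. The lower bound uses the link between stable matchings and comparator circuits (Subramanian, 1994; Cook, Filmus and Lê, 2014). It also iterates a partition of the Boolean cube that no decision tree produces, following Savický (2002) and Kothari, Racicot-Desloges and Santha (2015). The additional work is to place many leaves of the iterated problem on the same students, in a market fixed before the lottery is drawn.

## 2. Model and Lottery Designs

### 2.1 Claims and priorities

There are $n$ students and finitely many schools. School $s$ has $q_s$ seats. Each student strictly ranks at most $L$ acceptable schools, and at each of them she may claim one of the tiers $1,\dots,K$. A *market* consists of the capacities, lists and claims. A *validity profile* specifies which claims are false.

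A student's *effective tier* at a school is her claimed tier if the claim is valid, and $0$ otherwise. Schools rank higher effective tiers first and break ties by lottery. A matching respects capacities and assigns students only to schools they list. It is *stable* if every school that a student prefers to her assignment is filled with students who outrank her there.

Student-proposing deferred acceptance (DA) produces a stable matching (Gale and Shapley, 1962). We also use the fact that, with strict preferences and priorities, the set of unassigned students is the same in all stable matchings (Gale and Sotomayor, 1985).

### 2.2 Lotteries

A lottery gives each student a score in $[0,1]$ at each school. Lower scores win ties.

**Definition 2.1.** The lottery of *resolution* $R<\infty$ divides $[0,1]$ into $R$ equal intervals, called blocks. Each student independently draws a uniform block. Her scores at the different schools are independent and uniform within that block. At resolution $R=\infty$, each student independently draws one uniform score, which every school uses.

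Thus $R=1$ gives *independent lotteries* and $R=\infty$ gives a *common lottery*. Neither the market nor the validity profile depends on the draw.

### 2.3 Verification procedures

A *procedure* sees the market and all scores. It checks claims one at a time, possibly adaptively and at random, and returns a matching. No claim is checked twice.

SVDA is the following procedure. It runs DA, and each time a school must choose from its candidates, it considers every possible resolution of their unchecked claims at that school. An unchecked claim is *pivotal* if, for some resolution of the others, its validity changes the chosen set. The school checks pivotal claims until none remains, at which point its choice is determined. With *reported-priority audits*, it always checks the pivotal claim with the highest claimed tier, breaking ties by score.

Bansal et al. (2026, Section 4) show that, for every validity profile and audit order, SVDA has the same applications, holdings and rejections as DA under the effective tiers.

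### 2.4 An illustrative example

**Example 2.2.** Let $K=1$ and $k\ge2$. School $S_0$ has $k$ seats. Schools $S_1,\dots,S_k$ and $H_1,\dots,H_{k-1}$ have one seat each. There are $2k$ main students, who list
$$S_0,\ S_1,\dots,S_k,\ H_1,\dots,H_{k-1}$$
and claim priority everywhere except at $S_0$. Student $r_0$ lists only $S_0$. For $1\le t<k$, student $r_t$ lists $H_t$ and then $S_0$. Each of $r_0,\dots,r_{k-1}$ claims priority only at $S_0$. All claims are valid. Here $n=3k$ and $L=2k$.

Fix any outcome of a common lottery. Initially $S_0$ keeps $r_0$ and the best $k-1$ main students. The next $k$ occupy $S_1,\dots,S_k$ in order, and the last displaces $r_1$ from $H_1$.

When $r_t$ reaches $S_0$, for $t\ge1$, she displaces the worst main student there. That student displaces the holder of $S_1$, who displaces the holder of $S_2$, and so on. One more main student then passes $S_k$, which releases $r_{t+1}$ if $t<k-1$.

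In each of these $k-1$ sweeps, every one of $S_1,\dots,S_k$ receives a new applicant who wins exactly when her claim is valid. Under any audit order, SVDA therefore makes at least $k(k-1)=n(L-2)/6$ checks.

The example works because one school releases students from worst to best, and the next school ranks them in the same way. Independent lotteries remove this agreement.

## 3. How Many Valid Claims Does SVDA Check?

We first show that a successful reported-priority audit always leads to a tentative seat. This extends the capacity bound of Bansal et al. (2026): even when some claims are false, one school decision checks at most $q_s$ valid claims.

**Lemma 3.1.** *If a school using reported-priority audits checks a claim and finds it valid, then the claimant is chosen at that decision.*

*Proof.* Suppose that $i$'s claim is about to be checked at $s$, that it is valid, and that $i$ is not chosen under the effective tiers. Let $S$ be the set chosen when every currently unchecked claim is treated as valid. This can only raise the other candidates, so $i\notin S$. Hence $S$ consists of $q_s$ students who rank above $i$ at her claimed tier.

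If no member of $S$ has an unchecked claim, they outrank $i$ under every resolution. Then $i$'s claim is not pivotal, a contradiction.

Otherwise, let $h\in S$ have an unchecked claim. She precedes $i$ in the audit order. If hers is the only unchecked claim to fail, she drops to tier $0$, below $i$ and the other $q_s-1$ members of $S$. Her claim is therefore pivotal, and it would have been checked instead of $i$'s. ∎

**Theorem 3.2.** *Fix any market and validity profile, and draw a lottery of resolution $R<\infty$. In expectation, SVDA with reported-priority audits checks at most*
$$KRn(1+\ln L)$$
*valid claims. In particular, with independent lotteries and $f$ false claims, its expected total number of checks is at most $Kn(1+\ln L)+f$.*

*Proof.* Condition on every student's block, and on her scores at the schools where her effective tier is $0$. At each school, divide the valid claimants into *classes* according to tier and block. A school has at most $KR$ classes. The orders within classes are independent uniform permutations, and all other priority comparisons are now fixed.

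List the applications of DA by round, and within a round by student name. Call an application with a valid claim at $s$ a *record* if the applicant is among the best $q_s$ members of her class who have applied so far. In DA, a school holds the best $q_s$ of all its applicants to date. By Lemma 3.1, every valid claim that is checked therefore belongs to a record.

As each application with a valid claim is listed, reveal only the applicant's position relative to the earlier applicants in her class. The revealed information determines the next application. Given this information, the order of each class is uniform among the orders that agree with it. The $j$th applicant from a class at $s$ is thus a record with conditional probability $\min\{1,q_s/j\}$.

For a class $c$ at school $s$, let $N_c$ be its total number of applicants and let $y_c=\min\{N_c,q_s\}$. Omitting classes with no applicants, the expected number of records is
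$$
\mathbb E\sum_c\sum_{j=1}^{N_c}\min\{1,q_s/j\}
\ \le\ \mathbb E\sum_c y_c\Bigl(1+\ln\frac{N_c}{y_c}\Bigr).
$$

School $s$ ends with at least $y_c$ students. Hence $Y=\sum_c y_c\le KRn$. Also $\sum_cN_c\le nL\le KRnL$. By concavity of the logarithm, the last sum is at most
$$Y\Bigl(1+\ln\frac{KRnL}{Y}\Bigr).$$
This expression increases in $Y$ on $(0,KRnL]$, so it is at most $KRn(1+\ln L)$. ∎

## 4. A Lower Bound for Every Procedure

The cost in Example 2.2 is avoidable if the district wants only a stable matching. It can honor all claims, run DA, and check the claims at assigned schools. If these are valid, the matching is stable, since any other false claim only lowers a student at a school she does not attend.

For the same reason, any stable matching can be certified by checking the claims at assigned schools together with the false claims. The next theorem shows that finding such a certificate can cost much more than checking it.

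**Theorem 4.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $R$ be a power of two or $\infty$, and suppose that $m=\min\{R,L\}\ge16$. There is a market with $K=1$, lists of length at most $L$, and $n$ students, where $m\le n\le m^{O(1)}$, for which the following holds under the lottery of resolution $R$.*

*Suppose that a procedure returns a stable matching with probability at least $2/3$ on every validity profile with at most $n^{1/3}$ false claims. Then on some such profile its expected number of checks is at least*
$$\kappa\,n\,m^{\gamma},\qquad \gamma=\log_2(13/12).$$
*Probabilities and expectations are over the lottery and the procedure's own randomness.*

**Corollary 4.2.** *There are $\delta>0$ and arbitrarily large markets with $K=1$ such that, on validity profiles with at most $n^{1/3}$ false claims:*

1. *under independent lotteries, SVDA with reported-priority audits makes $O(n\log n)$ expected checks on every profile;*
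2. *under a common lottery, every procedure that finds a stable matching with probability at least $2/3$ on each profile makes $\Omega(n^{1+\delta})$ expected checks on some profile.*

*Proof.* Take the markets of Theorem 4.1 with $R=\infty$, so that $L\le n\le L^{O(1)}$, and apply Theorem 3.2 to the same markets. ∎

The proof of Theorem 4.1 starts from a table whose value depends on one entry in each row, but in which finding those entries requires reading many others. We then represent each row by one group of students. Reading any entry of the row requires checking claims of a constant fraction of the group. A circuit, also made of students and schools, connects the rows.

### 4.1 A query problem

Consider a tree of height $d$ in which every internal node has six children. They are arranged in three ordered pairs,
$$(x^-,x),\qquad (y,y^+),\qquad (z^-,z).$$
A node at height $k$ has a *label* of $d+1-k$ bits. The leaf labels are the input. At an internal node, the first bits of the labels of $x,y,z$ determine one of five cases, and the case selects one child from each pair.

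| Case | First bits of $(x,y,z)$ | Selected children |
|---|---|---|
| 1 | $(0,0,\ast)$ | $x,\ y,\ z^-$ |
| 2 | $(1,\ast,0)$ | $x,\ y^+,\ z$ |
| 3 | $(\ast,1,1)$ | $x^-,\ y,\ z$ |
| 4 | $(0,1,0)$ | $x,\ y,\ z$ |
| 5 | $(1,0,1)$ | $x,\ y,\ z$ |

Here $\ast$ stands for either bit. These cases form a familiar partition of $\{0,1\}^3$ in which no coordinate is fixed in every part. The node's label is the bitwise sum modulo $2$ of the three selected labels, with the first bit deleted. The root's label is a single bit.

**Lemma 4.3.** *Let the leaf labels be independent and uniform. An algorithm that guesses the root's label with probability at least $\rho$ reads at least $(2\rho-1)(13/4)^d$ leaves in expectation.*

*Proof.* For $d=0$, the success probability is at most $\frac12+\frac12\Pr[\text{the leaf is read}]$, which gives the claim.

Given an algorithm for height $d\ge1$, we construct one for height $d-1$. Its inputs are the labels of the nodes at height $1$. For each such node $v$, it privately draws the first bits of the six children, which determine the selected children. It then runs the given algorithm.

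When a child of $v$ is read, its remaining bits are drawn uniformly, with one exception. If the child is the last unread selected child, the new algorithm reads $v$ and sets the remaining bits to produce $v$'s label. The answers and the labels at height $1$ have the correct joint distribution, so the success probability is unchanged.

Let $N_v$ be the number of children of $v$ that are read. Let $I_v$ indicate that $v$ is read, and let $W_v$ indicate that some child is read and the first such child is not selected. Then $N_v\ge3I_v+W_v$.

Until a child of $v$ is read, the history is independent of the first bits of its children. Each of the six children is unselected with probability at least $1/4$. Therefore
$$\mathbb E W_v\ge\tfrac14\Pr[N_v\ge1]\ge\tfrac14\mathbb E I_v,$$
and $\mathbb E N_v\ge\frac{13}{4}\mathbb E I_v$. Sum over $v$ and apply induction. ∎

From now on, let $d\ge1$ and $T=2^d$. Arrange the leaves in $3^d$ rows and $T$ columns. A path from the root chooses a pair at each step, and then the first or second member of that pair. The sequence of pairs gives the row. The sequence of positions, in lexicographic order from the root, gives the column.

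Give each node a *status*. The root is *open*, and so are the selected children of an open node. An unselected child of an open node is *closed* if it is first in its pair and *waiting* if it is second. Descendants of closed or waiting nodes inherit that status. Induction on the height gives the following property:

**(P)** Each row has exactly one open leaf. The earlier leaves of the row are closed, and the later leaves are waiting.

### 4.2 A circuit for the query problem

A *wire* is on or off. A *comparator* takes two wires and returns their OR and their AND, so it preserves the number of wires that are on. A wire may be used only once. A *sorter* on $r$ wires consists of $O(r^2)$ comparators, and its $k$th output is on exactly when at least $k$ inputs are on. We allow circuits with cycles. A *solution* is an assignment to the wires that respects every comparator.

We encode the label of leaf $\ell$ by an integer $\sigma_\ell\in[0,F]$, where $F$ and $M$ are integer parameters:
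$$
\text{label of }\ell=\lfloor\sigma_\ell/M\rfloor \bmod 2^{d+1}. \tag{1}
$$
Each leaf has two input bundles and two output bundles, of $F$ wires each. The intended numbers of wires that are on are as follows.

| Status of $\ell$ | First input | Second input | First output | Second output |
|---|---|---|---|---|
| waiting | $0$ | $0$ | $0$ | $0$ |
| open | $F-\sigma_\ell$ | $\sigma_\ell$ | $0$ | $F$ |
| closed | $F$ | $F$ | $F$ | $F$ |

**Lemma 4.4.** *There is an absolute integer constant $C_0$ such that the following holds. Let $\Delta=C_0^{\,d}$, let $M\ge\Delta$, and let $F$ be a positive multiple of $2^{d+1}M$. There is a circuit with $O(6^dF^2)$ comparators whose inputs are the input bundles and two fixed wires, one on and one off, and whose outputs are the output bundles and two answer wires.*

*Suppose that every $\sigma_\ell$ is at distance at least $\Delta$ from the multiples of $M$. Then every assignment to the input bundles with the intended counts extends to a solution in which the output bundles have the intended counts and a designated answer wire equals the root's label.*

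*Proof.* Each node receives its own circuit and communicates with its parent through *links*. A link concerns one bit of the node's label and has two upward and two downward wires. The intended values are:

- all four wires are off if the node is waiting;
- all four wires are on if the node is closed;
- if the node is open, the upward wires indicate "the bit is $0$" and "the bit is $1$", and the downward wires are on and off, respectively.

The root has one link. Its upward wires are the answer wires, and its downward wires are the two fixed inputs. The other links are created from the top down, as needed.

We first build, for each node, an acyclic circuit that works when the node is open. It uses the wires arriving from below and may also use constant wires and discard wires. We remove the constants and discarded wires at the end.

*Internal nodes.* Identify a wire with the set of cases in which it is on. Links for the first bits of $x,y,z$ have the following wires.

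| Child | Upward wires | Required downward wires |
|---|---|---|
| $x$ | $\{1,4\},\ \{2,5\}$ | $\{1,2,4,5\},\ \emptyset$ |
| $y$ | $\{1,2,5\},\ \{2,3,4\}$ | $\{1,2,3,4,5\},\ \{2\}$ |
| $z$ | $\{2,4\},\ \{3,5\}$ | $\{2,3,4,5\},\ \emptyset$ |

Take one link of each kind and apply two comparators:
$$
\{1,2,5\},\{2,4\}\ \mapsto\ \{1,2,4,5\},\{2\},
\qquad
\{2,3,4\},\{2,5\}\ \mapsto\ \{2,3,4,5\},\{2\}.
$$
Together with constants, the outputs supply all six downward wires. Three wires remain, namely $\{1,4\}$, $\{2\}$ and $\{3,5\}$. By repeating this with new links, we obtain as many wires of these three kinds as we need.

A further link for the first bit of $y$ requires only a constant and a wire $\{2\}$. Taking the AND of one of its upward wires with $\{1,4\}$ or $\{3,5\}$ gives any of $\{1\},\{3\},\{4\},\{5\}$. We can thus produce any single case and, by taking ORs, any set of cases. In particular, we can supply the downward wires of any further link to any child.

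Each upward wire of the node itself is an OR of terms. A term is the AND of a single case and three upward wires, one from each child selected in that case, specifying the three bits to be added. Use new links for every term. One link to the parent then requires at most $C_0$ links to children and $C_0$ comparators, for an absolute constant $C_0$. Consequently, no node has more than $\Delta$ links to its parent.

*Leaves.* Write $\sigma=\sigma_\ell$. Sorting the two input bundles gives wires $[\sigma\ge k]$ for $1\le k\le F$ and $[\sigma\le k]$ for $0\le k<F$. For the $k$th link of the leaf and each $0\le h<F/M$, form
$$[\sigma\ge hM+k]\ \wedge\ [\sigma\le(h+1)M-k].$$
Since $k\le\Delta\le M$, no wire is used twice. By the distance assumption, this AND is on exactly when $\lfloor\sigma/M\rfloor=h$. ORs over the appropriate values of $h$ give the two upward wires of the link. The first output bundle consists of constants that are off, and the second of constants that are on.

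*Removing the constants.* Suppose that a node's circuit uses $k_1$ constants that are on and $k_0$ that are off. When the node is open, it sends downward as many wires as it receives from below, with the same number on. For a leaf, these are its output and input bundles. Since comparators preserve both counts, the discarded wires and the node's upward wires together number $k_1+k_0$, and exactly $k_1$ of them are on.

The wires arriving from the parent match the upward wires in both counts. Feed them and the discarded wires into a sorter. Its first $k_1$ outputs are on and its other $k_0$ outputs are off. Use these outputs in place of the constants.

The intended values now satisfy the circuit of every open node. The circuit of a waiting or closed node has no constants left, so it is satisfied by turning all its wires off or on, respectively. These assignments agree on every link and form a solution. Each node uses $O(F^2)$ comparators. ∎

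### 4.3 Storing a row in the claims of one group

Let $d=\lfloor\log_2(m/8)\rfloor$, so that $m/16\le T\le m/8$. Let $C\ge\max\{6,C_0\}$ be a sufficiently large even absolute constant, and set
$$
\Gamma=C^d,\quad M=\Gamma^3,\quad F=\Gamma^{11},\quad \eta=\Gamma^{24},\quad g=\Gamma^{36},\quad w=4gT .
$$
In particular, $F\le\eta<g/12$.

Rescale the scores to $[0,w]$, and call the intervals between consecutive multiples of $g$ *strips*. Either $R=\infty$ or $8T$ divides $R$. Hence all scores of a student lie in one strip and differ by at most $g/2$.

For each row we create a *ladder*, with $w$ students of type A and $w$ students of type B. Its schools are as follows.

| Schools | Seats per school |
|---|---|
| $A_0$ | $2g(T+1)$ |
| $B_0$ | $2g(T+1)-g$ |
| $A_j,\ B_j$ for $1\le j<T$ | $2g$ |
| $B_T$ | $g$ |

The A-schools have $w$ seats in total, and so do the B-schools. The lists begin
$$
\text{type A: } A_0,\,A_1,B_1,\,A_2,B_2,\dots,A_{T-1},B_{T-1};
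\qquad
\text{type B: } B_0,B_1,\dots,B_T .
$$
These students claim priority at every listed school except $A_0$ and $B_0$. The only claims in the market that will ever be false are those at $A_1,\dots,A_{T-1}$. Call a student *honest* if she has no false claim.

The *ladder at level $t$*, for $1\le t\le T$, is this small market with $2gt$ seats removed from each of $A_0$ and $B_0$. Let $\alpha_j$ be the number of remaining seats in $A_0,\dots,A_j$, and define $\beta_j$ likewise for the B-schools. Then
$$
\alpha_j=2g(T+1-t+j),\qquad \beta_j=\alpha_j-g\quad(0\le j<T),\qquad \beta_T=w-2gt .
$$
We call these numbers *nominal cutoffs*, because the actual score cutoffs will be close to them. Since $\beta_j<\alpha_j$, an honest student rejected by $A_j$ is also rejected by $B_j$. A student whose claim at $A_j$ is false may still get into $B_j$.

For the leaf $\ell$ in column $t$ of this row, define a set of claims
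$$
\mathcal C_\ell=\bigl\{(i,A_j):\ i\text{ has type A},\ 1\le j<T,\ \text{and }i\text{'s strip begins at }2g(T-t+j)\bigr\}.
$$
These sets depend only on the lottery, and they are pairwise disjoint. Let $\sigma_\ell$ be the number of false claims in $\mathcal C_\ell$, and define the leaf's label by (1).

Call a lottery and validity profile *regular* if the following conditions hold.

- **(R1)** For each ladder, each type, each school of the ladder and each $u\in[0,w]$, the number of students of that type with score at most $u$ at that school is within $\eta$ of $u$.
- **(R2)** There are at most $F$ false claims in total, and no student makes two.
- **(R3)** No student with a false claim has a score, at a school of her ladder, within $3\eta$ of a multiple of $g$.
- **(R4)** Every $\sigma_\ell$ is at distance at least $\Delta$ from the multiples of $M$.

Under (R1),
$$
|\mathcal C_\ell|\ge(T-1)(g-2\eta)\ge w/16. \tag{2}
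$$

**Lemma 4.5.** *Assume regularity, and let $\ell$ be the leaf in column $t$ of a ladder's row. Every stable matching of the ladder at level $t$ fills all seats. It leaves $2gt-\sigma_\ell$ students of type A and $2gt+\sigma_\ell$ students of type B unassigned.*

*Proof.* Fix a stable matching. Say that a student *desires* a school if she prefers it to her assignment.

*Step 1. Each $B_j$ is full, and its students have scores at most $\beta_j+3\eta$ there.*

By (R1), more than $\beta_j$ students of type B have such scores. One of them is outside $B_0,\dots,B_j$ and therefore desires $B_j$. All students who list $B_j$ have the same effective tier there, so stability gives the claim.

*Step 2. For each $0\le j<T$:*

- *(a) a student who desires $A_j$ and has no false claim there has score at least $\alpha_j-3\eta$ there;*
- *(b) no honest student of type A is assigned to $B_j$;*
- *(c) $A_j$ is full, and its students have no false claim there and have scores at most $\alpha_j+3\eta$ there.*

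We use induction on $j$. If (a) fails, $A_j$ is filled with students whose scores there are below $\alpha_j-3\eta$. By (c) for smaller indices, the earlier A-schools are full, and their students have scores at $A_j$ of at most
$$\alpha_j-2g+3\eta+g/2<\alpha_j-3\eta.$$
This gives $\alpha_j$ students of type A with scores below $\alpha_j-3\eta$ at $A_j$, contradicting (R1).

Statement (b) is immediate for $j=0$. For $j\ge1$, an honest student of type A assigned to $B_j$ desires $A_j$. By (a), her score at $B_j$ is at least $\alpha_j-3\eta-g/2>\beta_j+3\eta$. This contradicts Step 1.

For (c), at least $\alpha_j+2\eta-F>\alpha_j$ honest students of type A have scores at most $\alpha_j+3\eta$ at $A_j$. One of them is outside $A_0,\dots,A_j$. By (b) she is not at an earlier B-school, so she desires $A_j$. Stability gives (c).

*Step 3. For $1\le j<T$, a student who desires $B_j$ has score at least $\beta_j-3\eta$ there.*

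Otherwise, stability and Step 1 imply, as in the proof of (a), that all $\beta_j$ students at $B_0,\dots,B_j$ have scores below $\beta_j-3\eta$ at $B_j$. By (b), all but at most $F$ of them have type B. This contradicts (R1).

*Step 4. Exactly $\sigma_\ell$ students of type A are assigned to B-schools.*

By (b) and (R2), it suffices to consider a student with exactly one false claim, say at $A_j$. She is not assigned to $A_j$. By (R3) and Steps 1–3, she receives the first other school on her list whose nominal cutoff lies above her scores, and she is unassigned if there is none.

For $k\ne j$, that school cannot be $B_k$, because $A_k$ comes earlier and has a larger nominal cutoff. It is $B_j$ exactly when her strip lies between $\alpha_{j-1}$ and $\beta_j=\alpha_{j-1}+g$. This is the condition for her false claim to belong to $\mathcal C_\ell$.

Each family of schools has $w-2gt$ seats, all filled. The numbers of unassigned students follow. ∎

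### 4.4 Assembling the market

All remaining schools are *homes*. A home has as many seats as it has *residents*. Its residents list it first and make no claim there. Every other student who lists it makes a valid claim. A resident serves as a wire, which is on when she is not assigned to her home. The rest of her list specifies where the wire leads.

A comparator consists of two one-seat homes, whose residents are its OR and AND outputs. Each of its two input wires lists these homes, in that order, after her own. If $k$ inputs are on, they take the first $k$ of the two seats.

Each ladder has $4T$ further homes. Its type-A students list $D_1,\dots,D_{2T}$ after their ladder schools, and its type-B students list $E_1,\dots,E_{2T}$. The even-numbered homes have $F$ seats. The odd-numbered homes have $2g-F$ seats, except that $E_1$ has $2g$.

Build the circuit of Lemma 4.4 and connect it to each ladder as follows.

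1. For the leaf in column $r$, the residents of $D_{2r}$ form the first input bundle, and those of $E_{2r}$ form the second.
2. The wires in the first output bundles of the row, and the residents of odd-numbered $E$-homes, list $A_0$ after their homes.
3. The wires in the second output bundles of the row, and the residents of odd-numbered $D$-homes, list $B_0$ after their homes.

The students in items 2 and 3 make valid claims at $A_0$ or $B_0$, so they outrank the ladder students there. The fixed input that is on is a student without a home. The fixed input that is off has a home that nobody else lists. The two answer wires list only their homes. Let $i^\ast$ be the designated answer wire.

This market does not depend on the lottery. No list is longer than $4T\le L$. Each ladder, with its homes, has $3w+F$ students, and the circuit adds $O(\Gamma^{23})$ in total. For large $C$,
$$
\Gamma^{36}\le n\le4\cdot3^dw\le16\,\Gamma^{37}. \tag{3}
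$$
Thus $F\le n^{1/3}$ and $m\le n\le m^{O(1)}$.

**Lemma 4.6.** *Assume regularity. In every stable matching of this market, $i^\ast$ is unassigned if and only if the root's label is $1$.*

*Proof.* All stable matchings leave the same students unassigned, so it suffices to construct one with this property.

For each ladder, let $t$ be the column of the open leaf $\ell$ in its row, and take a stable matching of the ladder at level $t$. Let the unassigned ladder students fill the $D$-homes and $E$-homes in order. Each home takes the highest-priority students among those remaining. Its unused seats go to its highest-priority residents, and its other residents are on.

By Lemma 4.5, the numbers of residents that are on at $(D_{2r},E_{2r})$ are
$$
(F,F)\ \text{ for } r<t,\qquad (F-\sigma_\ell,\ \sigma_\ell)\ \text{ for } r=t,\qquad (0,0)\ \text{ for } r>t.
$$
By (P), these are the intended input counts. Extend them to a solution by Lemma 4.4. Wires that are off stay at home. At each comparator, the inputs that are on take its seats in order, with priority at the first home deciding between two such inputs. An answer wire that is on is unassigned.

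It remains to seat the wires that are on and lead to $A_0$ or $B_0$. At $A_0$, the output bundles contribute $(t-1)F$ students, and the odd-numbered $E$-homes contribute $2g+(t-1)(2g-F)$. At $B_0$, the output bundles contribute $tF$ students, and the odd-numbered $D$-homes contribute $t(2g-F)$. Both totals equal $2gt$, so these students fill exactly the seats that were removed.

The resulting matching is stable. No pair involving a ladder school blocks it, because the ladder matching is stable and the added students outrank the ladder students. A home is filled by higher-priority claimants before any claimant passes it. A displaced resident is outranked by everyone assigned to her home.

Finally, $i^\ast$ is on exactly when the root's label is $1$. ∎

### 4.5 Proof of Theorem 4.1

Draw a random validity profile independently of the lottery. In every ladder, make each claim at $A_1,\dots,A_{T-1}$ false independently with probability $p=\Gamma^9/w$. All constants in $O(\cdot)$ below are absolute and do not depend on $C$.

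*Half of a leaf's claims reveal almost nothing about its label.* By (1), a label is determined by $\sigma_\ell$ modulo $H=2^{d+1}M\le\Gamma^4$, and a uniform residue gives a uniform label. For $0<k<H$,
$$
\bigl|1-p+pe^{2\pi\mathrm ik/H}\bigr|^2=1-4p(1-p)\sin^2(\pi k/H)\le1-8p/H^2 .
$$
Let $Z$ be binomial with parameters $N\ge w/32$ and $p$. Every nontrivial Fourier coefficient of $Z \bmod H$ then has modulus at most $e^{-4pN/H^2}\le e^{-\Gamma/8}$. Hence $Z\bmod H$ is within total variation distance
$$
\varepsilon=\Gamma^4e^{-\Gamma/8} \tag{4}
$$
of uniform.

*Regularity fails with probability $O(1/\Gamma)$.* For one ladder, type and school, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the failure probability of (R1) by $2e^{-2\eta^2/w}$. There are $O(\Gamma)$ such triples, and $\eta^2/w\ge\Gamma^{11}/4$.

The expected number of false claims is at most $6^dpw\le\Gamma^{10}$, so it exceeds $F$ with probability at most $1/\Gamma$. Some student makes two false claims with probability at most $3^dwT^2p^2\le\Gamma^{20}/w$. This covers (R2).

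Scores are uniform and independent of validity. Thus (R3) fails with probability at most $\Gamma^{10}(2T+1)\cdot6\eta/g=O(1/\Gamma)$.

Given (R1), equations (2) and (4) show that (R4) fails with probability at most $6^d(2\Delta/M+\varepsilon)=O(1/\Gamma)$.

*A procedure yields a guess for the root.* Take a procedure as in the theorem. Let $Q$ be its largest expected number of checks over profiles with at most $n^{1/3}$ false claims. Stop it if it attempts more than $24Q$ checks. By Markov's inequality, it still returns a stable matching with probability at least $2/3-1/24=5/8$ on each such profile.

Guess that the root's label is $1$ if the procedure returns a matching in which $i^\ast$ is unassigned, and guess $0$ otherwise. By Lemma 4.6 and $F\le n^{1/3}$, this guess is correct with probability at least $5/8-O(1/\Gamma)$ under the random profile.

*The guess can be made by reading few leaves.* Condition on a lottery satisfying (R1). The claims in the disjoint sets $\mathcal C_\ell$ are independent and identically distributed. We may therefore generate them by giving each leaf a sequence of $|\mathcal C_\ell|$ independent coins, each showing "false" with probability $p$. The $k$th coin answers the $k$th check in $\mathcal C_\ell$, and $\sigma_\ell$ counts the false outcomes in the whole sequence. By (2) and (4), the label remains within distance $\varepsilon$ of uniform given the first $\lfloor|\mathcal C_\ell|/2\rfloor$ coins.

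Now define an algorithm for the problem of Lemma 4.3. It draws a lottery and, if (R1) fails, guesses arbitrarily. Otherwise it simulates the stopped procedure. It uses fresh coins for random claims outside the sets $\mathcal C_\ell$ and for the first $\lfloor|\mathcal C_\ell|/2\rfloor$ checks in each set. At the next check in $\mathcal C_\ell$, it reads leaf $\ell$. It then draws the remaining coins from their conditional distribution given the earlier coins and the label it has read.

For each leaf, the simulation differs from the actual experiment only in the distribution of the label given the first half of the coins. The total variation distance between the two experiments is therefore at most $6^d\varepsilon$. The algorithm succeeds with probability at least $5/8-O(1/\Gamma)$, which is at least $3/5$ for large $C$.

By (2), each leaf read accounts for more than $w/32$ checks. The algorithm thus reads at most $768\,Q/w$ leaves. Lemma 4.3 gives
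$$\frac{768\,Q}{w}\ge\frac15\Bigl(\frac{13}{4}\Bigr)^d .$$
Combining this with (3) and $T\ge m/16$,
$$
Q\ \ge\ \frac{n}{15360}\Bigl(\frac{13}{12}\Bigr)^d
\ =\ \frac{n\,T^\gamma}{15360}
\ \ge\ \frac{n\,(m/16)^\gamma}{15360}. \qquad∎
$$

## 5. Discussion and conclusion

### 5.1 Scope of the analysis

Theorem 3.2 applies to every market and has explicit constants. It requires the reports and their validity to be independent of the lottery, so it does not cover students who file after seeing their scores. Both theorems count checks separately at each school, as Bansal et al. (2026) do. They do not address documents that settle several claims at once.

Theorem 4.1 is an asymptotic worst-case statement. Its markets are artificial and its constant is small. It rules out a polylogarithmic guarantee per student under a common lottery, but it does not predict the burden in a particular city. The lottery designs also produce different matchings, so their verification costs must be weighed against their effects on assignments.

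The bounds are not tight. Under a common lottery, the optimal worst-case number of valid claims checked per student lies between a constant multiple of $L^{\gamma}$ and $L$. Under independent lotteries, we do not know whether some other procedure can remove the logarithmic factor.

### 5.2 Conclusion

The tie-breaking rule affects how much a district must learn about its applicants. With independent lotteries drawn after filing, a later applicant is unlikely to outrank the earlier applicants in her tier. For a fixed number of tiers, SVDA with reported-priority audits then checks only logarithmically many valid claims per student in expectation. With a common lottery, one school's rejections can arrive at the next school already sorted. In suitably constructed markets, a small number of false claims then forces every procedure that reliably finds a stable matching to check a number of valid claims per student that grows as a power of the list length.
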